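# On the Chvátal rank and the mixed integer rank of infeasible 0,1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polytope in $[0,1]^n$ without integer points, the Chvátal rank and the rank relative to Gomory mixed integer cuts are both at most $n$, and Cornuéjols and Li showed that one polytope attains both bounds. How far apart can the two ranks be on the same polytope? We construct polytopes with $O(n)$ inequalities whose mixed integer closure is empty and whose Chvátal rank is $\Omega(n)$. We also show that such a collapse cannot occur beyond $n/2$. For fixed $\varepsilon>0$ and large $n$, a polytope in the cube without integer points whose Chvátal rank or lift-and-project rank is at least $(\frac12+\varepsilon)n$ has mixed integer rank $n^{\Omega(\varepsilon/\log\log n)}$. For the lift-and-project rank, the constant $\frac12$ is best possible. If either rank is at least $n-n^{1-\gamma}$ for a fixed $\gamma>0$, then linearly many rounds are needed even when mixed integer and semi-definite cuts are combined.

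**Key words.** mixed integer cut – split cut – Chvátal cut – rank – 0,1 program

## 1. Introduction

Let $P\subseteq[0,1]^n$ be a rational polytope that contains no integer point. We call such a polytope *integer-free*. We consider the following ways of strengthening $P$.

- The *Chvátal closure* consists of the points that satisfy $\pi x\le\lfloor\max_{y\in P}\pi y\rfloor$ for all $\pi\in\mathbb Z^n$.
- The *mixed integer closure* is obtained by adding all Gomory mixed integer cuts. It equals the intersection of the sets
$$\operatorname{Conv}\big((P\cap\{\pi x\le\pi_0\})\cup(P\cap\{\pi x\ge\pi_0+1\})\big),\qquad(\pi,\pi_0)\in\mathbb Z^{n+1},\tag{1}$$
by [14] (see also [8]), and it is a rational polytope [7].
- The *lift-and-project closure* [1] uses only the disjunctions $x_i\le0$ or $x_i\ge1$ in (1).
- The *mixed integer + semi-definite closure* [8] is the intersection of the sets (1) with the Lovász–Schrijver set $N_+(P)$, recalled in Sect. 2.

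The *rank* of $P$ for a closure is the number of iterations needed to obtain the empty set. All four ranks are at most $n$ [1], [2]. Cornuéjols and Li [8] proved that the last three equal $n$ for the cropped cube, a polytope of Chvátal rank $n$ [5]. So the stronger cuts gain nothing in the worst case. We ask how much they can gain on an individual polytope.

**Theorem 1.** *There is a constant $\alpha>0$ such that, for all large $n$, some integer-free polytope in $[0,1]^n$ defined by $O(n)$ inequalities has mixed integer rank $1$ and Chvátal rank at least $\alpha n$. Its lift-and-project closure is already empty.*

In the other direction, we prove lower bounds on the mixed integer rank that assume nothing about the inequalities defining $P$.

**Theorem 2.** *There is a constant $\kappa>0$ with the following property. Let $\varepsilon>0$ and let $n$ be sufficiently large in terms of $\varepsilon$. If an integer-free polytope in $[0,1]^n$ has Chvátal rank or lift-and-project rank at least $(\frac12+\varepsilon)n$, then its mixed integer rank is at least $n^{\kappa\varepsilon/\log\log n}$.*

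**Theorem 3.** *Let $h$ and $Y$ be positive integers with $16\cdot24^hY^{h+1}\le n$. If an integer-free polytope in $[0,1]^n$ has Chvátal rank or lift-and-project rank at least $n-Y^h+2$, then its mixed integer + semi-definite rank exceeds $n/(8\cdot24^h)$.*

Given $\gamma>0$, take $h=\lceil1/\gamma\rceil$ and $Y$ as large as possible. For large $n$, Theorem 3 then shows that rank at least $n-n^{1-\gamma}$ for any one of the four closures forces rank $\Omega_\gamma(n)$ for all of them.

When the integer hull is nonempty, the maximum Chvátal rank in the cube is $\Theta(n^2)$, by Rothvoß and Sanità [18] and Del Pia [11]. The polytopes of [18] are convex hulls of 0,1 points and one interior point of the cube, so their mixed integer rank is $1$. Thus Theorems 2 and 3 require $P$ to be integer-free. The lower bound of [18] relies on the integer points, which no cut can remove. We know of no earlier integer-free family with bounded mixed integer rank and linear Chvátal rank.

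The work closest to Theorems 2 and 3 is that of Pokutta and Schulz. They characterized the integer-free polytopes of Chvátal rank exactly $n$ [16]. They also showed that rank exactly $n$ for one procedure in a broad axiomatic class implies rank $\Omega(n/\log n)$ for every procedure in that class [15]. Our theorems concern fewer procedures, but apply far below the extremal value $n$. Linear lower bounds on the mixed integer rank of Tseitin polytopes were obtained by Dash and Dubey [9].

## 2. Faces of the cube

In this section, we recall two known facts and set up the walks used to prove Theorems 2 and 3.

We often use the coordinates $u=2x-\mathbf 1$, in which the cube is $[-1,1]^n$. Integrality of $\pi x$ always refers to the original coordinates. A *face* is a nonempty face of the cube. Its *free* indices are the coordinates that it does not fix, and its *center* has $u_i=0$ at every free index.

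For a convex set $Q\subseteq[0,1]^n$, a point $x$ belongs to $N_+(Q)$ if there is a positive semi-definite matrix $M$, indexed by $0,\dots,n$, such that $Me_0=\operatorname{diag}M=(1,x)$ and all vectors $Me_i$ and $M(e_0-e_i)$ lie in the cone generated by $\{1\}\times Q$. The first lemma is the argument of [8, Lemma 1], combined with that of [6] and [12]. See also [9].

**Lemma 1.** *Let $H$ be a face of positive dimension. If a convex set $Q$ contains the centers of all facets of $H$, then its mixed integer + semi-definite closure contains the center of $H$.*

*Proof.* The center $x$ of $H$ belongs to $Q$ by convexity. If $\pi_0<\pi x<\pi_0+1$, then $\pi x=\pi_0+\frac12$ and $\pi_i\ne0$ for some free index $i$. The centers of the two facets that fix $i$ satisfy the disjunction, and their midpoint is $x$. For $N_+(Q)$, let $M$ be the expectation of $(1,\xi)(1,\xi)^T$, where $\xi$ is a uniformly random vertex of $H$. □

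Now let $P$ be integer-free, and fix either the Chvátal closure or the lift-and-project closure. For a face $H$, let $\nu(H)$ be the least $t\ge0$ such that the $t$th closure of $P$ misses $H$. Then $\nu$ vanishes at the vertices, and its value at the cube is the rank of $P$. The next lemma is the standard step in proofs of the upper bound $n$, as in [2] and [6].

**Lemma 2.** *If two opposite facets $H_0,H_1$ of $H$ both have value less than $\nu(H)$, then both have value $\nu(H)-1$.*

*Proof.* Let $H_0$ and $H_1$ be given by $x_i=0$ and $x_i=1$. Suppose, by symmetry, that $\nu(H_0)\le\nu(H)-2$. Let $Q$ be the $(\nu(H)-2)$th closure of $P$ and $Q'$ the next one. Then $Q$ misses $H_0$, and we claim that $Q'\cap H\subseteq H_1$.

For the Chvátal closure, $Q'\cap H=(Q\cap H)'$ because $Q\cap H$ is a face of $Q$ [20], and $x_i\ge1$ is a Chvátal cut for $Q\cap H$. For the lift-and-project closure, a convex combination of points of the cube lies in $H$ only if all the points used do.

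Since $Q'$ misses $H_1$, it misses $H$. This contradicts the definition of $\nu(H)$. □

We use Lemma 2 through a version of the Prover–Delayer game of Pudlák and Impagliazzo [17]. In a *step* from $H$, we request a value $u_i=\pm1$ for a free index $i$.

- If $\nu(H)\ge2$ and both facets that fix $i$ have smaller value, the step is *granted* and leads to the requested facet.
- Otherwise the step is *forced* and leads to the facet of larger value. Ties are broken by a fixed rule.

A *walk* is a sequence of steps. A granted step lowers $\nu$ by exactly one and ends in a face that meets $P$. A forced step does not lower $\max\{\nu,1\}$. Therefore
$$\text{every walk from the cube to a vertex has at least }\operatorname{rank}(P)-1\text{ granted steps.}\tag{2}$$

The *surplus* of a walk is its number of granted steps minus its number of forced steps. For $0<\rho<1$, a walk of length $\ell\ge1$ is *$\rho$-cheap* if its surplus is at most $\rho\ell$.

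Let $H$ have dimension $d\ge1$, and let $c$ be a vector on its free indices. For notation, renumber and reflect these coordinates so that $c_1\ge\dots\ge c_d\ge0$, and put
$$S(\ell)=\sum_{i\le\min\{\ell,d\}}c_i.$$
The *greedy walk* of $c$ starts at $H$ and requests $u_1=1,\dots,u_d=1$ in turn.

**Lemma 3.** (a) *Let $w\le d$. If no prefix of the greedy walk of length at most $w$ is $\rho$-cheap, then $\sum_{i\le w}c_iu_i\ge\rho S(w)$ on the face reached after $w$ steps.*

(b) *If no prefix is $\rho$-cheap, then some $u\in P\cap H$ satisfies $cu\ge\rho S(d)$.*

*Proof.* Put $\chi_i=1$ if step $i$ is granted and $\chi_i=-1$ otherwise. The hypothesis of (a) gives $\chi_1+\dots+\chi_\ell>\rho\ell$ for $1\le\ell\le w$. Summation by parts yields $\sum_{i\le w}c_i\chi_i\ge\rho S(w)$. Since $u_i\ge\chi_i$ for $i\le w$, part (a) follows.

In (b) the first step is granted. Take a point $u\in P$ in the face reached by the last granted step. Then $u_i\ge\chi_i$ for every $i\le d$, and the same computation applies. □

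## 3. Proof of Theorem 1

Consider the system
$$y_j\ge-18z_j,\qquad y_j\ge-18(1-z_j)\quad(j=1,\dots,m),\qquad\sum_{j=1}^my_j\le-1,\tag{3}$$
where $z\in[0,1]^m$. The disjunction on $z_j$ gives the cut $y_j\ge0$, and these $m$ cuts contradict the last inequality. This use of continuous variables to add up cuts from different disjunctions appears in [3].

We replace the $y_j$ by linear forms in further binary variables. We choose the forms so that their combinations are poorly approximated by integer vectors. Poor Diophantine approximation was used against Chvátal cuts in [18], and the net argument below is of the kind used in [19].

Put $\eta=1/440$ and $\delta=(\eta/80)^2$. Norms without a subscript are Euclidean.

**Lemma 4.** *For large $N$ and $1\le m\le\delta N$, there is a rational $N\times m$ matrix $G$ such that, for every $\mu\in\mathbb R^m$ and every $J\subseteq\{1,\dots,N\}$ with $|J|\ge3N/4$:*

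(a) $\|G\mu\|\le3\|\mu\|$;

(b) $\|(G\mu)_J\|_1\ge\frac\eta4\sqrt N\,\|\mu\|$;

(c) *if $\|\mu\|_1\le m$, then* $\operatorname{dist}((G\mu)_J,\mathbb Z^J)\ge\frac\eta2\min\{\|\mu\|,\sqrt N\}$.

*Proof.* Choose independent Gaussian entries of mean $0$ and variance $1/N$, and denote the rows by $g_i$. The operator norm exceeds $1+\sqrt{m/N}+s$ with probability at most $e^{-Ns^2/2}$ [10]. So it is less than $3$ with probability tending to $1$.

Let
$$\mathcal N=\{\mu'\in\mathbb Z^m:\ \|\mu'\|_1\le\sqrt{mN},\ \|\mu'\|\ge\sqrt N/24\}.$$
This set has at most $2^m\binom{\lfloor\sqrt{mN}\rfloor+m}{m}\le8^{\sqrt\delta N}$ elements. For $\mu'\in\mathcal N$, the density $f$ of $g_i\mu'$ is unimodal and at most $10$. Hence $\sum_{k\in\mathbb Z}f(s+k)\le11$ for all $s$, and
$$\Pr[\operatorname{dist}(g_i\mu',\mathbb Z)\le2\eta]\le44\eta=\tfrac1{10}.$$
By Hoeffding's inequality, this happens for more than $N/5$ rows with probability at most $e^{-N/50}$.

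By a union bound, there is a matrix of norm less than $3$ such that, for each $\mu'\in\mathcal N$, at least $4N/5$ rows satisfy $\operatorname{dist}(g_i\mu',\mathbb Z)>2\eta$. These conditions define an open set of matrices, so we may take $G$ rational. This gives (a).

Suppose that $\|\mu\|\ge\sqrt N/12$ and $\|\mu\|_1\le\sqrt{mN}$. Rounding the entries toward zero gives $\mu'\in\mathcal N$ with $\|\mu-\mu'\|\le\sqrt m$. By (a), at most $9m/\eta^2\le N/20$ rows satisfy $|g_i(\mu-\mu')|>\eta$. Thus at least $3N/4$ rows satisfy $\operatorname{dist}(g_i\mu,\mathbb Z)\ge\eta$.

This applies in particular whenever $\|\mu\|=\sqrt N/12$. In that case (a) shows that at most $N/4$ rows have $|g_i\mu|>\frac12$, so at least $N/2$ rows have $\eta\le|g_i\mu|\le\frac12$. By scaling, for every $\mu$ with $\|\mu\|\le\sqrt N/12$, at least $N/2$ rows satisfy
$$\eta\|\mu\|/\sqrt N\le|g_i\mu|\le\tfrac12.$$

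In both ranges of $\|\mu\|$, at least $N/4$ of the rows found belong to $J$. This proves (c). It also proves (b) for small $\mu$, and hence for all $\mu$ by homogeneity. □

Given a large $n$, put $m=\lfloor\delta n/2\rfloor$ and $N=n-m$. Let $P$ be the set of $(x,z)\in[0,1]^N\times[0,1]^m$ that satisfy (3) with $y=G^Tu$, where $u=2x-\mathbf1$. It is defined by $2m+1$ inequalities besides the bounds, and its lift-and-project closure is empty. In particular, it is integer-free. It remains to bound its Chvátal rank.

Put $C=4+(4+24/\eta)^2$ and $T=\lfloor m/C\rfloor$. For $F\subseteq\{1,\dots,N\}$ and $\tau=0,\dots,T$, define
$$K_\tau(F)=\{v\in\mathbb R^N:\ v_F=0,\ \|v\|\le\sqrt\tau,\ \|v\|_\infty\le\tfrac12,\ \|G^Tv\|_\infty\le1+\tau/T\}.$$

**Lemma 5.** *Let $|F|\le m$ and $1\le\tau\le T$. If $\pi\in\mathbb Z^N$ has more than $C\tau$ nonzero entries outside $F$, then*
$$\max_{v\in K_\tau(F)}\pi v\ \ge\ 2+\max_{v\in K_{\tau-1}(F)}\pi v.$$

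*Proof.* Work in the coordinates outside $F$, and let $v$ attain the maximum on the left. The origin is strictly feasible, so the optimality conditions give a decomposition $\pi=a+b+G\mu$ in these coordinates with
$$\pi v=\sqrt\tau\,\|a\|+\tfrac12\|b\|_1+(1+\tau/T)\|\mu\|_1.$$
Moreover, $b$ is supported on the indices with $|v_i|=\frac12$, of which there are at most $4\tau$.

The same expression with $\tau-1$ in place of $\tau$ is an upper bound on the maximum over $K_{\tau-1}(F)$. So the two maxima differ by at least $\|a\|/(2\sqrt\tau)+\|\mu\|_1/T$. If this is less than $2$, then $\|a\|<4\sqrt\tau$ and $\|\mu\|_1<2T\le m$.

Let $J$ consist of the indices outside $F$ and outside the support of $b$. Then $|J|\ge3N/4$ and $\pi_J-(G\mu)_J=a_J$. Since $4\sqrt\tau<\eta\sqrt N/2$, Lemma 4(c) gives $\|\mu\|<8\sqrt\tau/\eta$. By Lemma 4(a),
$$\|\pi_J\|\le(4+24/\eta)\sqrt\tau.$$
As $\pi$ is integral, it has at most $C\tau$ nonzero entries outside $F$, a contradiction. □

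For $s=0,\dots,T$, a *configuration of age $s$* is a triple $(F,\sigma,z)$, where $|F|\le Cs$, $\sigma\in\{-1,1\}^F$, and $z\in\{0,\frac12,1\}^m$ has at most $s$ integer entries. A *base point* of the configuration is a vector $u^0$ such that $u^0_F=\sigma$, $|u^0_i|\le\frac12$ for $i\notin F$, and $G^Tu^0=y^0$, where
$$y^0_j=2\ \text{ if }z_j\in\{0,1\},\qquad y^0_j=-7\ \text{ if }z_j=\tfrac12.$$

Every configuration has a base point. Indeed, by Lemma 4(b), the support function of the convex set $\{G^Tw:\ w_F=0,\ \|w\|_\infty\le\frac12\}$ at $\mu$ is at least $\frac\eta8\sqrt N\|\mu\|\ge10\sqrt m\|\mu\|$. So this set contains the ball of radius $10\sqrt m$. With $\sigma$ extended by zeros, $\|y^0-G^T\sigma\|\le7\sqrt m+3\sqrt m$, and we can take $u^0=\sigma+w$ for a suitable $w$.

**Lemma 6.** *Let $s,\tau,t$ be nonnegative integers with $s+\tau+t\le T$. Let $u^0$ be a base point of a configuration $(F,\sigma,z)$ of age $s$, and let $v\in K_\tau(F)$. Then the point $p=(x,z)$ with $2x-\mathbf1=u^0+v$ lies in the $t$th Chvátal closure of $P$.*

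*Proof.* We use induction on $t$. The point $p$ lies in the cube, and $\|y-y^0\|_\infty\le2$. Hence $0\le y_j\le4$ if $z_j$ is an integer, and $-9\le y_j\le-5$ otherwise. At most $m/2$ entries of $z$ are integers, so $\sum_jy_j\le-m/2\le-1$. Thus $p\in P$.

Let $t\ge1$, and let $\phi(x,z)=\pi x+\pi'z$ have integer coefficients. We must find a point $p'$ in the $(t-1)$st closure with $\phi(p')\ge\lceil\phi(p)\rceil$.

Suppose first that $\pi$ has more than $C(\tau+1)$ nonzero entries outside $F$. Lemma 5 gives $v'\in K_{\tau+1}(F)$ with $\pi v'\ge\pi v+2$. Replacing $v$ by $v'$ raises $\phi$ by at least $1$, and the induction hypothesis applies to the new point.

Otherwise, add these nonzero positions $i$ to $F$, with $\sigma_i=\operatorname{sign}\pi_i$. At a base point of the new configuration, $\phi$ has a value in $\frac12\mathbb Z$ that is at least $\phi(p)$. If this value is not an integer, then $z_j=\frac12$ and $\pi'_j\ne0$ for some $j$. In that case, also round $z_j$ in the direction of $\pi'_j$ and choose a new base point. This leaves $\pi x$ unchanged, because the support of $\pi$ now lies in $F$. It therefore raises $\phi$ by at least $\frac12$.

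In either case we obtain a point $p'$ with $\phi(p')\ge\lceil\phi(p)\rceil$, given by a base point of a configuration of age $s+\tau+1$. The induction hypothesis applies to $p'$ with parameters $s+\tau+1$, $0$ and $t-1$. □

Taking $s=\tau=0$ shows that the $T$th Chvátal closure of $P$ is nonempty. Since $T=\Omega(n)$, Theorem 1 follows.

## 4. Proof of Theorem 2

We may assume that $\varepsilon\le\frac12$. Define $\nu$ using the closure whose rank is at least $(\frac12+\varepsilon)n$. In this section, *cheap* means $\varepsilon$-cheap. Let $P^t$ be the $t$th mixed integer closure and $r$ the mixed integer rank, so $1\le r\le n$.

By (2), every walk from the cube to a vertex has surplus at least $2\varepsilon n-2$. When $r$ is small, we will construct such a walk that consists almost entirely of cheap pieces.

For $t=0,\dots,r$, put $\theta_t=\varepsilon(r-t)/(2r)$. We say that level $t$ is *exposed* at a face $H$ if some $u\in H$ with $|u_i|\le\theta_t$ at all free indices lies outside $P^t$. Level $r$ is exposed at every face.

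Suppose that level $t$ is exposed at a face $H$ of dimension $d\ge1$. By separation, there is an inequality $cu\le\beta$ in the free coordinates of $H$ with
$$\beta<\theta_tS(d)\tag{4}$$
and with the following property.

- If $t=0$, it is valid for $P\cap H$.
- If $t\ge1$, it is valid for all points of $P^{t-1}\cap H$ with $\pi x\in\mathbb Z$, for some $\pi\in\mathbb Z^n$. Here we separate from one of the sets (1) formed from $P^{t-1}$.

When $t=0$, Lemma 3(b) shows that the greedy walk of $c$ has a cheap prefix. When $t\ge1$ and there is no cheap prefix, we show that a short part of the greedy walk makes level $t-1$ available for a much longer time.

Put $W=\lceil8r/\varepsilon\rceil$ and $\tilde S(\ell)=S(\ell)+S(d)/(2r)$.

**Lemma 7.** *Let $t\ge1$, and suppose that the greedy walk of $c$ has no cheap prefix. Let $w\le d$ and $w'\ge w$ satisfy $\tilde S(w')\le(1+\varepsilon/4)\tilde S(w)$. Let $H'$ be reached from $H$ in at most $w'$ steps, the first $w$ of which follow the greedy walk. If the number of free indices $i$ of $H'$ with $\pi_i\ne0$ is zero or exceeds $W$, then level $t-1$ is exposed at $H'$.*

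*Proof.* Use the notation of Lemma 3, and put $\theta'=\theta_t+\varepsilon/(4r)$. Consider the points of $H'$ whose free coordinates lie in $[\theta',\theta_{t-1}]$. On this box, $\pi x$ is either a constant integer or ranges over an interval of length at least $W\varepsilon/(8r)\ge1$. So the box contains a point $u$ with $\pi x\in\mathbb Z$.

Among the indices $i>w$, at most $w'-w$ are fixed in $H'$, and their coefficients sum to at most $S(w')-S(w)$. Using Lemma 3(a) and $\theta'\le\varepsilon/2$, we get
$$\begin{aligned}cu&\ge\varepsilon S(w)+\theta'\big(S(d)-S(w)\big)-2\big(S(w')-S(w)\big)\\&\ge\theta_tS(d)+\tfrac\varepsilon2\tilde S(w)-2\big(\tilde S(w')-\tilde S(w)\big)\\&\ge\theta_tS(d).\end{aligned}$$
By (4), $cu>\beta$. Hence $u\notin P^{t-1}$. □

Set
$$L=\left\lfloor\frac{\ln(2r+1)}{\ln(1+\varepsilon/4)}\right\rfloor,\quad q=L+\lceil\log_2(4r)\rceil,\quad K=\lceil\log_2(4rq)\rceil,\quad X=\lceil4Kq/\varepsilon\rceil,$$
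and let $w_j=WX^j$. We call the numbers $j=0,\dots,q-1$ *scales*. Scale $j$ is *blocked* for $c$ if $\tilde S(w_{j+1})>(1+\varepsilon/4)\tilde S(w_j)$. The nondecreasing function $\tilde S$ is either zero or varies by a factor of at most $2r+1$. So at most $L$ scales are blocked.

We must choose an unblocked scale for each inequality without knowing the later inequalities, and without using any one scale too often.

**Lemma 8.** *Suppose that $r$ sets, each containing at most $L$ scales, are revealed one at a time. There is a deterministic rule that chooses a scale outside each set as it is revealed, with the following property. Between the first and the last of any $K$ choices of a scale $j$, some scale larger than $j$ is chosen.*

*Proof.* Regard this as a finite game of perfect information between the chooser and an adversary who supplies the sets. One of the players has a winning strategy, so it suffices to defeat each fixed strategy of the adversary.

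In each round, go through the available scales in increasing order, toss a fair coin for each, and choose the first scale that shows heads. The probability that some round has no heads is at most $r2^{-(q-L)}\le\frac14$.

Suppose that every round has heads and that the property fails. A tail for scale $j$ leads to a larger choice. So there are a round and a scale $j$ such that the first $K$ tosses for $j$ from that round onward are all heads. The probability of this event is at most $rq2^{-K}\le\frac14$. Hence the chooser wins with positive probability. □

We now construct the walk, starting from the cube. *Time* is the number of steps taken so far. We maintain a stack of records, initially empty. A record consists of a vector $\pi$, a set of blocked scales, an unblocked scale $j$ and a starting time. It *expires* once more than $w_{j+1}$ steps have been taken since its starting time.

Repeat the following iteration until a vertex is reached.

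1. While the stack is nonempty and its top record has expired, remove that record. Let $s$ be the number of remaining records.
2. If $s>0$ and the vector $\pi$ of the top record has between $1$ and $W$ nonzero entries at free indices, take a step on each of these indices and end the iteration.
3. Otherwise put $t=r-s$. Choose an inequality $cu\le\beta$ for level $t$ as in (4), together with its vector $\pi$ if $t\ge1$. If the greedy walk of $c$ has a cheap prefix, follow that prefix and end the iteration.
4. Otherwise apply the rule of Lemma 8 to the blocked sets in the stack, read from the bottom, followed by the blocked set of $c$. Let $j$ be the last scale chosen. Add the corresponding record, starting at the current time. Follow the greedy walk for $w_j$ steps, or to its end if that comes sooner.

We check that the procedure is well defined. In operation 3, level $r-s$ is exposed. This is clear if $s=0$. If $s>0$, the top record was created for level $r-s+1$, and Lemma 7 applies to it with $w=w_j$ and $w'=w_{j+1}$. Operation 4 is reached only when $t\ge1$, so the stack never holds more than $r$ records. Records are removed only from the top, so the scales in the stack always form a sequence produced by the rule of Lemma 8. Finally, each iteration takes at least one step.

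We claim that fewer than $K$ records of scale $j$ start in any interval of $w_{j+1}$ consecutive times. Suppose that $K$ do. When the last of them is created, none of the others has expired, so all are in the stack. By Lemma 8, a record of larger scale lies between the first and the last. It was created after the first and before the last, and its creation took at least $w_{j+1}$ steps. This contradiction proves the claim.

Each record of scale $j$ accounts for at most $w_j$ steps in operation 4. It triggers operation 2 at most once, for at most $W\le w_j$ further steps. So the number of steps outside the cheap pieces is at most
$$\sum_{j=0}^{q-1}2w_jK\left(\frac n{w_{j+1}}+1\right)\le\frac{2Kq}X\,(n+WX^q)\le\frac\varepsilon2\,(n+WX^q).$$
The cheap pieces have total surplus at most $\varepsilon n$. Hence
$$2\varepsilon n-2\le\varepsilon n+\tfrac\varepsilon2(n+WX^q),\qquad\text{that is,}\qquad n\le WX^q+4/\varepsilon.$$
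Now $W=O(r/\varepsilon)$ and $q=O(\varepsilon^{-1}\log(2r))$. Since $r\le n$, we also have $X\le(\log n)^3$ for large $n$. Therefore
$$\log n=O\big(\varepsilon^{-1}\log(2r)\log\log n\big),$$
with an absolute implied constant. This proves Theorem 2.

## 5. Proof of Theorem 3

Define $\nu$ using the closure whose rank is at least $n-Y^h+2$. By (2), every walk from the cube has fewer than $Y^h$ forced steps. Let $Q_t$ be the $t$th mixed integer + semi-definite closure of $P$. We alternate between applying Lemma 1 and writing a center as a convex combination of better centers. This pattern was used for specific families of polytopes in [4] and [9].

In this section, *cheap* means $\frac12$-cheap, so a walk is cheap when at least a quarter of its steps are forced. A face is *$\ell$-good* if no walk of length at most $\ell$ from it is cheap. A face is *$(\Delta,R)$-quiet* if its dimension is at least $R$ and every walk of length at most $R$ from it has fewer than $\Delta$ forced steps.

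**Lemma 9.** *Let $H$ be reached in $s$ steps from a $(\Delta,R)$-quiet face.*

(a) *If $s+8\Delta\le R$, then a walk of length less than $4\Delta$ leads from $H$ to a $4\Delta$-good face.*

(b) *If $H$ is $4\Delta$-good, then it is $(R-s)$-good.*

*Proof.* For (a), keep appending cheap walks of length at most $4\Delta$ as long as one exists. If the total length reached $4\Delta$, we would obtain a cheap walk of length between $4\Delta$ and $8\Delta$. It would have at least $\Delta$ forced steps, which is impossible. For (b), a walk of length between $4\Delta$ and $R-s$ has fewer than $\Delta$ forced steps, so it is not cheap. □

**Lemma 10.** *Let $H$ be $w$-good and of dimension at least $w\ge1$. Suppose that every walk of length $w$ from $H$ can be extended by at most $w/2$ steps to a face whose center lies in a convex set $Q$. Then the center of $H$ lies in $Q$.*

*Proof.* Otherwise, some vector $c$ on the free indices of $H$ satisfies $cu<0$ at all of these finitely many centers. Follow the greedy walk of $c$ for $w$ steps. By Lemma 3(a), the center reached satisfies $cu\ge S(w)/2\ge wc_w/2$. Each further step lowers the value at the center by at most $c_w$. So the value is still nonnegative after at most $w/2$ further steps, a contradiction. □

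Let $R_0$ be the largest even integer with $(24Y)^hR_0\le n/2$. The hypothesis of Theorem 3 gives $R_0\ge8Y$. For $j=0,\dots,h$, put
$$\Delta_j=Y^j,\qquad R_j=(24Y)^jR_0,\qquad T_j=Y^jR_0/2.$$
Note that $R_{j-1}\ge8\Delta_j$ for $j\ge1$.

**Lemma 11.** *Let $H_0$ be $(\Delta_j,R_j)$-quiet and $4\Delta_j$-good. Suppose that $Q_t$ contains the center of every $4\Delta_j$-good face reached from $H_0$ in at most $R_j/2$ steps. Then the center of $H_0$ lies in $Q_{t+T_j}$.*

*Proof.* We use induction on $j$. If $j=0$, all steps within distance $R_0$ of $H_0$ are granted. So every subface of codimension $R_0/2$ in $H_0$ is reached and is $4$-good. Apply Lemma 1 a total of $R_0/2$ times.

Let $j\ge1$. Write $\Delta,R$ for the parameters with index $j$, and $\Delta',R',T'$ for those with index $j-1$. For $0\le a,b\le Y$, say that a face has *type $(a,b)$* if it is $4\Delta$-good and is reached from $H_0$ by a walk of length at most $6R'(a+b)$ with at least $b\Delta'$ forced steps. All such walks have length at most $R/2$.

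We show, by downward induction on $a+b$, that the centers of faces of type $(a,b)$ lie in $Q_{t+(Y-a)T'}$. For $a=Y$ this is the hypothesis of the lemma. For $b=Y$ there are no such faces, because $H_0$ is quiet.

Let $H$ have type $(a,b)$ with $a,b<Y$. By Lemma 9(b), $H$ is $4R'$-good. Take any walk of length $4R'$ from $H$. By Lemma 9(a), extend it by at most $4\Delta\le R'/2$ steps to a $4\Delta$-good face $H_1$.

If $H_1$ is not $(\Delta',R')$-quiet, follow a walk from $H_1$ of length at most $R'$ with at least $\Delta'$ forced steps, and apply Lemma 9(a) again. The whole extension has length at most $2R'$ and ends in a face of type $(a,b+1)$.

If $H_1$ is $(\Delta',R')$-quiet, consider any $4\Delta'$-good face reached from $H_1$ in at most $R'/2$ steps. By Lemma 9(b), it is $R'/2$-good and hence $4\Delta$-good. So it has type $(a+1,b)$. The lemma for $j-1$ now shows that the center of $H_1$ lies in $Q_{t+(Y-a)T'}$.

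In both cases, an extension of length at most $2R'$ ends in a face whose center lies in $Q_{t+(Y-a)T'}$. By Lemma 10, the center of $H$ lies there as well. Since $H_0$ has type $(0,0)$ and $YT'=T_j$, the lemma follows. □

The cube is $(\Delta_h,n)$-quiet. By Lemma 9(a), a walk of length less than $4\Delta_h\le n/2$ leads to a $4\Delta_h$-good face $H_0$, and this face is $(\Delta_h,R_h)$-quiet.

Let $H$ be a $4\Delta_h$-good face reached from $H_0$ in at most $R_h/2$ steps. Lemma 9(b), applied to the cube, shows that no walk from $H$ is cheap. By Lemma 3(b), no inequality separates the center of $H$ from $P\cap H$. So that center lies in $Q_0=P$.

Lemma 11 now shows that $Q_{T_h}$ is nonempty. By the choice of $R_0$, we have $R_0\ge n/(4(24Y)^h)$, and therefore $T_h\ge n/(8\cdot24^h)$. This proves Theorem 3.

## 6. Concluding remarks

Table 1 summarizes how small the mixed integer rank can be when the Chvátal rank is large.

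| Chvátal rank at least | Smallest possible mixed integer rank |
|---|---|
| $\alpha n$ | $1$ |
| $(\frac12+\varepsilon)n$ | at least $n^{\kappa\varepsilon/\log\log n}$ |
| $n-n^{1-\gamma}$ | $\Theta_\gamma(n)$ |

**Table 1.** Integer-free polytopes in $[0,1]^n$, for fixed $0<\varepsilon\le\frac12$, fixed $\gamma>0$ and large $n$

For the lift-and-project rank, the constant $\frac12$ in Theorem 2 cannot be lowered. Let $n$ be odd and consider Jeroslow's polytope [13],
$$\{x\in[0,1]^n:\ x_1+\dots+x_n=n/2\}.$$
Its mixed integer closure is empty. Let $E_a$ be the set of points with $a$ zeros, $a$ ones and all other entries $\frac12$. If $a<(n-1)/2$, then for any fractional coordinate $i$, a point of $E_a$ is the midpoint of two points of $E_{a+1}$ that are integral at $i$. So $E_0$ survives $(n-1)/2$ lift-and-project rounds, and the lift-and-project rank is at least $(n+1)/2$.

Three questions remain open. First, the constant $\alpha$ given by our construction is very small. Theorem 2 shows that it cannot exceed $\frac12$, and we do not know its best value. Second, we do not know whether the lower bound in Theorem 2 can be made linear, or even polynomial. Third, the proof of that theorem uses the form (1) of the cuts, and we do not know whether the same threshold holds for the semi-definite closure.
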